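\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\F}{\mathcal F}
\newcommand{\Res}{\mathcal R}
\newcommand{\HH}{\mathcal H}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\cir}{circ}
\DeclareMathOperator{\Var}{Var}

\title{Statistical Limits of Detecting and Estimating Triangle-Curl\\
in Direct Preference Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Direct Preference Optimization (DPO) fits score differences to pairwise
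preferences. \citet{wills} showed that the excess risk which no score model can
remove is governed by the triangle-curl of the preference log-odds, and they
proposed estimating it as a diagnostic. We prove sharp lower bounds for every
such diagnostic. Suppose that $n$ i.i.d.\ comparisons are drawn from $M$ prompts
with $K$ responses each, so that $m=MK$ scores are unknown. For a specified
cyclic pattern, the smallest detectable triangle-curl has order $1/n+m^2/n^3$
under uniform sampling. It rises to $1/n+m^4/n^5$ when the sampling policy is
unknown and $M\le K$. For arbitrary patterns and fixed $K$, it has order
$\sqrt m\,(1/n+m^2/n^3)$. Estimation is harder than detection: even for a
specified pattern, the minimax squared error has order $Km^2/n^3$ whenever
$n\le mK^{-\gamma}$ for a fixed $\gamma>0$. All four rates are capped at a
constant. With one prompt, about $m^{2/3}$ comparisons therefore reveal a
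structural error, although the observed comparisons contain no cycle, whereas
measuring the triangle-curl requires $m^{1-o(1)}$. The tests use an identity for
three-edge paths. The lower bounds use the polynomial identities of the
Bradley--Terry model on forests.
\end{abstract}

\section{Introduction}
Direct Preference Optimization (DPO)~\citep{rafailov} trains a language model by
logistic regression on pairwise preferences. Its predicted log-odds are
differences of scalar scores, as in the Bradley--Terry (BT)
model~\citep{bt}. A poor fit can thus have two quite different causes. The score
model may be too small, or the preferences may not come from any score. A larger
model helps only in the first case.

\citet{wills} separate these causes at the population level. They bound the
excess risk of DPO by a capacity term, an estimation term and a structural term.
The last is proportional to the triangle-curl $\I(f)$ of the true log-odds $f$,
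and for bounded log-odds it cannot be removed. To use this decomposition one must
learn something about $\I(f)$ from the data, and they leave the construction of
such a diagnostic open.

We ask how far the decomposition can be made observable under their sampling
model. The difficult regime is that of sparse data, where most prompt--response
pairs never occur and an unrestricted score cannot be fitted. The observed
comparisons may then contain no triangle, or no cycle at all. Since any log-odds
on a forest are score differences, one might expect structural error to be
undetectable from such data. We show that its presence can be detected, while its
size cannot be estimated consistently.

\paragraph{Contributions.}
We determine four minimax rates up to constant factors. In the table, $n$ is the
number of comparisons, $m=MK$ is the number of prompt--response pairs, and every
rate is capped at a constant.
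\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
\hline
Task & Setting & Rate & Result\\
\hline
Detect $\I(f)>0$ & one pattern, uniform policy & $1/n+m^2/n^3$
 & Theorem~\ref{thm:known}\\
Detect $\I(f)>0$ & one pattern, unknown policy, $M\le K$ & $1/n+m^4/n^5$
 & Theorem~\ref{thm:unknown}\\
Detect $\I(f)>0$ & all patterns, $K$ fixed & $\sqrt m\,(1/n+m^2/n^3)$
 & Theorem~\ref{thm:all}\\
Estimate $\I(f)$ & one pattern, $n\le mK^{-\gamma}$ & $Km^2/n^3$ (squared error)
 & Theorem~\ref{thm:est}\\
\hline
\end{tabular}
\end{center}
The tests rest on an identity that expresses the inconsistency of a four-cycle
through its three-edge subpaths. Because responses are conditionally i.i.d., these
subpaths need not be observed together.

Our main technical contribution is the converse. We show that the polynomial
identities among preference probabilities on forests do not depend on the
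strength of the cyclic pattern, provided it is nonzero. On stars there are no
identities at all. We turn these facts into priors on the scores that exactly
conceal a change in triangle-curl from small components of the comparison graph.

\subsection{Related Works}
Triangle-curl is built on the combinatorial Hodge theory of \citet{jiang}. The
closest statistical results concern goodness of fit of the BT model without
prompts. \citet{seshadri} prove lower bounds against unrestricted alternatives,
which are linear in the number of items when all pairs can be compared.
\citet{makur} give tests on connected observation graphs and find the minimax
threshold on the complete graph. \citet{singh} test cardinal comparisons for
cyclicity. Their statistics vanish on trees, and their random graphs lie above the
connectivity threshold. \citet{georg} test triangles with a constant number of
queries, each of which returns an exact probability. Our results reach the regime
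of less than one random comparison per item, which these tests do not cover.

Eliminating scores from a logit model by conditioning goes back at least to
\citet{chamberlain}. It has been developed for networks by \citet{graham},
\citet{bonhomme} and \citet{dano}. The estimator in Theorem~\ref{thm:est} is of
this kind. Those moment restrictions hold conditionally on the pairs observed.
Our path restriction also averages over the choice of pairs, which is why it needs
no cycle.

Collision statistics with sublinear sample complexity are familiar from
distribution testing~\citep{batu}, and \citet{kong} estimate the attainable risk of
a linear model without learning it. Lower bounds by moment matching appear in
\citet{valiant} and \citet{wu}. Our proof of Theorem~\ref{thm:all} matches moments
separately in each prompt, as \citet{canonne} do for conditional independence.
The algebraic tool in Lemma~\ref{lem:nbc} comes from the theory of hyperplane
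arrangements~\citep{orlik,proudfoot}.

\section{Background and Problem Setup}
Let the prompt space be $[M]$ and the response space $[K]$, with $K\ge3$, and put
$m=MK$. We observe $n$ i.i.d.\ copies of $Z=(X,Y,Y',A)$. The prompt $X$ is
uniform. Given $X$, the responses $Y,Y'$ are independent draws from a sampling
policy $p(\cdot\mid X)$, which is uniform unless stated otherwise. The label
$A\in\{-1,1\}$ equals $1$ with probability $\sigma(f(X,Y,Y'))$, where
$\sigma(t)=(1+e^{-t})^{-1}$ and $f$ is antisymmetric in the responses. Thus
\[
a(x,y,y'):=\E[A\mid X=x,Y=y,Y'=y']=\tanh\bigl(f(x,y,y')/2\bigr).
\]
For conditionally i.i.d.\ responses $Y_1,Y_2,\dots$ we write
$f_{ij}=f(X,Y_i,Y_j)$ and $\|f\|^2=\E f_{12}^2$.

\paragraph{Triangle-curl and structural error.}
For a score $s$, let $\Delta_s(x,y,y')=s(x,y)-s(x,y')$. The triangle-curl is
\[
\I(f)=\E(\curl f)^2,\qquad \curl f=f_{12}+f_{23}+f_{31}.
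\]
With $s^*(x,y)=\E_{U\sim p(\cdot\mid x)}f(x,y,U)$, \citet{wills} prove that
$\I(f)=3\|f-\Delta_{s^*}\|^2$. Let $\mathcal L$ be the logistic risk and
$\mathcal L^*$ its unrestricted minimum. If $\|f\|_\infty\le B$, their Theorem~9
gives a constant $c_B>0$ such that
\[
c_B\,\I(f)\le\inf_{\|s\|_\infty\le B}\mathcal L(\Delta_s)-\mathcal L^*\le \I(f)/24 .
\]
Detecting triangle-curl is therefore equivalent, up to constants, to detecting the
structural error of DPO.

\paragraph{Preference models.}
A \emph{residual space} $\Res$ is a linear space of antisymmetric functions with
$\sum_{y'}r(x,y,y')=0$ for all $x,y$. Fix $B>0$ and define
\[
\F(\Res)=\{f=\Delta_s+r:\ s\text{ arbitrary},\ r\in\Res,\ \|f\|_\infty\le B\}.
\]
For uniform $p$ we have $\I(\Delta_s+r)=3\|r\|^2$. The largest residual space,
$\Res_{\rm all}$, gives all log-odds bounded by $B$. Three of our lower bounds hold
even when the residual is known up to one coefficient.

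\begin{assumption}[One cyclic pattern]\label{ass:one}
The responses are divided into $J\ge3$ known classes of equal size, and $g(y)$ is
the class of $y$. A nonzero antisymmetric $J\times J$ matrix $\rho$ with zero row
sums is given. The space $\Res_\rho$ is spanned by
$r_\rho(x,y,y')=\rho_{g(y)g(y')}$, so that $f=\Delta_s+\theta r_\rho$.
\end{assumption}
For example, three response styles may beat one another as in
rock--paper--scissors, with unknown strength $\theta$, while each response also has
its own unknown quality.

\paragraph{Detection threshold.}
Let $\kappa_n(\Res)$ be the infimum of the $\kappa>0$ for which some test $\psi$
satisfies
\[
\sup_{f\in\F(\Res):\,\I(f)=0}\Pr(\psi=1)
+\sup_{f\in\F(\Res):\,\I(f)\ge\kappa}\Pr(\psi=0)\le\frac13 ,
\]
where an empty supremum is zero. Define $\kappa_n^{\rm unk}(\Res)$ in the same way,
with both suprema also taken over all policies with $1/(4K)\le p(y\mid x)\le4/K$.
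Both thresholds are nonincreasing in $n$, and
$\kappa_n\le\kappa_n^{\rm unk}\le9B^2$.

\begin{remark}
These models satisfy the assumptions of \citet{wills}. Encode prompts and responses
as sign vectors, in total dimension $\lceil\log_2M\rceil+\lceil\log_2K\rceil$.
Distinct points are at $\ell_\infty$-distance $2$ and $|s^*|\le B$, so $s^*$ has
H\"older norm at most $B$ with exponent one.
\end{remark}

\section{Triangle-Curl from Acyclic Comparisons}
We begin with a population identity. For an antisymmetric $r$, define its
circulation around four responses by $\cir r=r_{12}+r_{23}+r_{34}+r_{41}$, and let
\[
\Lambda_f(r)=\E\bigl[(\cir r)\,(a_{12}+a_{12}a_{23}a_{34})\bigr].
\]
For known $r$, this moment requires labels only along the path $Y_1,Y_2,Y_3,Y_4$.
The pair $(Y_4,Y_1)$ is never compared. All proofs are given in the Appendix.

\begin{lemma}[Path identity]\label{lem:path}
For every sampling policy and all antisymmetric $f$ and $r$,
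\begin{equation}\label{eq:path}
\Lambda_f(r)=\frac14\,\E\left[\frac{(\cir r)\,\sinh\bigl(\tfrac12\cir f\bigr)}
{\prod_{e\in\{12,23,34,41\}}\cosh(f_e/2)}\right].
\end{equation}
In particular, $\Lambda_f\equiv0$ if $f=\Delta_s$. If $f=\Delta_s+r$ and
$\|f\|_\infty\le B$, then
\[
\Lambda_f(r)\ge\frac{\I(f)}{6\cosh^4(B/2)}.
\]
\end{lemma}

The scores cancel from the numerator of \eqref{eq:path} but remain in the
denominator. The path moment thus reveals whether the triangle-curl vanishes, but
gives its size only up to a factor that depends on the scores.

\section{Minimax Rates for Triangle-Curl}

\subsection{Detection}
A sparse sample contains about $n^3/m^2$ three-edge paths. Our first theorem shows
that this is the effective sample size for detection.

\begin{theorem}[Uniform policy]\label{thm:known}
For every residual space $\Res$ of dimension $q\ge1$,
\[
\kappa_n(\Res)\le C\min\Bigl\{1,\ \sqrt q\Bigl(\frac1n+\frac{m^2}{n^3}\Bigr)\Bigr\},
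\]
where $C$ depends only on $B$. Under Assumption~\ref{ass:one},
\[
\kappa_n(\Res_\rho)\asymp\min\Bigl\{1,\ \frac1n+\frac{m^2}{n^3}\Bigr\},
\]
with constants depending only on $B$ and $\rho$.
\end{theorem}

\begin{remark}\label{rem:forest}
Take $M=1$ and $n=\lceil m^{3/4}\rceil$. The expected number of cycles of length
$j\ge2$ in the comparison graph is at most $(2n/m)^j$, so the graph is a forest with
probability tending to one. Some BT model then agrees with the true preferences on
every observed pair. Nevertheless $\kappa_n(\Res_\rho)\to0$. The explanation is that
this BT model depends on the sampled pairs, whereas the true scores are fixed
before the pairs are drawn.
\end{remark}

A response with high sampling probability is disproportionately likely to lie in the
interior of an observed path. If $p$ is unknown, this breaks the symmetry behind
\eqref{eq:path}. The symmetry can be restored by requiring one more comparison at
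each end of the path and ignoring its label. The resulting loss is unavoidable.

\begin{theorem}[Unknown policy]\label{thm:unknown}
Under Assumption~\ref{ass:one}, if $M\le K$, then
\[
\kappa_n^{\rm unk}(\Res_\rho)\asymp\min\Bigl\{1,\ \frac1n+\frac{m^4}{n^5}\Bigr\},
\]
with constants depending only on $B$ and $\rho$.
\end{theorem}

We next drop Assumption~\ref{ass:one} and allow every prompt its own pattern. This
also shows that the factor $\sqrt q$ in Theorem~\ref{thm:known} cannot be improved in
general.

\begin{theorem}[Arbitrary patterns]\label{thm:all}
With constants depending only on $B$ and $K$,
\[
\kappa_n(\Res_{\rm all})\asymp
\min\Bigl\{1,\ \frac{\sqrt M}{n}+\frac{M^{5/2}}{n^3}\Bigr\}.
\]
\end{theorem}

To detect a small fixed amount of triangle-curl, the three settings therefore
require samples of order $m^{2/3}$, $m^{4/5}$ and $m^{5/6}$, respectively.

\subsection{Estimation}
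Under Assumption~\ref{ass:one} the triangle-curl is $3\theta^2\|r_\rho\|^2$. In a
regular parametric problem, $\theta$ could be estimated at the rate at which
$\theta=0$ can be tested. Here the squared rates differ by a factor of $K$.

\begin{theorem}[Estimation]\label{thm:est}
Let Assumption~\ref{ass:one} hold, let $\gamma>0$, and suppose $n\le mK^{-\gamma}$.
Then
\[
\inf_{\widehat\I}\ \sup_{f\in\F(\Res_\rho)}\E\bigl(\widehat\I-\I(f)\bigr)^2
\asymp\min\Bigl\{1,\ \frac{Km^2}{n^3}\Bigr\},
\]
with constants depending only on $B$, $\rho$ and $\gamma$.
\end{theorem}

The quantity $n^3/(Km^2)$ is the order of the number of observed triangles. Trees
can be far more numerous, but they do not improve the rate. For $M=1$, the minimax
error stays bounded away from zero when $n\le m^{1-\gamma}$, for every fixed
$\gamma$. In the example of Remark~\ref{rem:forest}, a vanishing triangle-curl can be
detected, and yet no estimator of the triangle-curl is uniformly consistent.

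\section{Conclusion}
We determined how much i.i.d.\ preference data is needed to tell the structural error
of DPO from a lack of capacity. Detection is possible long before the scores can be
learned, and its cost depends polynomially on whether the sampling policy and the
cyclic pattern are known. The cost of estimating the triangle-curl from sparse data
is set by the number of observed triangles.

The sharp rates remain open for an unknown policy when $M>K$, for arbitrary patterns
when $K$ grows, and for estimation when $n=mK^{-o(1)}$. The constants obtained from
our algebraic construction are not explicit. Finally, our lower bounds use a
dimension logarithmic in $m$, so they leave room for gains from smoothness in a fixed
dimension.

\appendix
\section{Omitted Proofs}
Write $\lambda=n/m$. The positive constants $c,C$ may change from line to line and
depend only on the quantities allowed in the statement being proved. Since
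$\I(f)\le9B^2$, the upper bounds are trivial for $n<6$, and the cap at a constant is
automatic. For the lower bounds we use Le Cam's method. If two priors induce data
laws with KL divergence at most $1/8$, Pinsker's inequality bounds their total
variation distance by $1/4$. The two average error probabilities of any test then
sum to at least $3/4$.

\subsection{Proof of Lemma~\ref{lem:path}}
\begin{proof}
Let $z_i=\tanh(u_i/2)$ for $i\in[j]$. Since $1\pm z_i=e^{\pm u_i/2}/\cosh(u_i/2)$,
\begin{equation}\label{eq:odd}
\sum_{S\subseteq[j],\ |S|\text{ odd}}\ \prod_{i\in S}z_i
=\frac{\prod_i(1+z_i)-\prod_i(1-z_i)}2
=\frac{\sinh\bigl(\frac12\sum_iu_i\bigr)}{\prod_i\cosh(u_i/2)} .
\end{equation}
Cyclic shifts of $(Y_1,\dots,Y_4)$ preserve both their law and $\cir r$. The four
shifts of $a_{12}+a_{12}a_{23}a_{34}$ sum to the left side of \eqref{eq:odd} with
$j=4$. This proves \eqref{eq:path}.

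Score differences have zero circulation. If $f=\Delta_s+r$, then $\cir r=\cir f$, and
$t\sinh(t/2)\ge t^2/2$ gives $\Lambda_f(r)\ge\E(\cir f)^2/(8\cosh^4(B/2))$. The
function $R=f-\Delta_{s^*}$ has mean zero in either response when the other arguments
are fixed. Hence all cross terms in $\E(\cir R)^2$ vanish, and
\begin{equation}\label{eq:circ}
\E(\cir f)^2=\E(\cir R)^2=4\|R\|^2=\tfrac43\I(f).
\end{equation}
Substituting this value proves the last claim.
\end{proof}

\subsection{Auxiliary Lemmas}
The first lemma supplies all our variance bounds. Observations $Z_1,\dots,Z_j$ form
a \emph{chain} if they share a prompt and $Y_i'=Y_{i+1}$ for $i<j$. For a kernel
$h(Z_1,\dots,Z_j)$ and $j$ disjoint blocks of $\ell$ observations, let $U(h)$ be the
average of $h$ over the $\ell^j$ tuples whose $i$th entry lies in the $i$th block.

\begin{lemma}\label{lem:var}
If $p\le4/K$ and $h$ vanishes off chains, then $\E U(h)=\E h$ and
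\[
\Var U(h)\le C_j\,\frac{\E h^2}{m^{j-1}}\Bigl(\frac1\ell+\frac{m^{j-1}}{\ell^j}\Bigr).
\]
\end{lemma}
\begin{proof}
Two tuples that share exactly the positions $S\subseteq[j]$ have covariance
$\Var\E[h\mid Z_S]$, and such pairs form a fraction at most $\ell^{-|S|}$ of all
pairs. For $S\ne\emptyset$, expose the other observations in order of their distance
from $S$. Each must have a prescribed prompt and one prescribed response, so
$\Pr(\text{chain}\mid Z_S)\le(4/m)^{j-|S|}$. By Cauchy--Schwarz,
\[
\Var U(h)\le\E h^2\sum_{S\ne\emptyset}\ell^{-|S|}(4/m)^{j-|S|}.
\]
The summands are geometric in $|S|$, so the largest has $|S|=1$ or $|S|=j$.
\end{proof}

We turn to the lower bounds. For an ordered list of linear forms, a \emph{circuit} is
a minimal set of indices whose forms are dependent. A \emph{broken circuit} is a
circuit with its least index removed. The following fact is
known~\citep{orlik,proudfoot}, and we include its short proof.

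\begin{lemma}\label{lem:nbc}
Let $L_1,\dots,L_N$ be linear forms. The rational functions $\prod_iL_i^{-k_i}$, for
$k\in\mathbb Z_{\ge0}^N$ whose support contains no broken circuit, are linearly
independent.
\end{lemma}
\begin{proof}
Induct on $N$, the case $N=0$ being trivial. Suppose there is a nontrivial relation.
No form is zero, since otherwise the empty set would be a broken circuit. Let $j$ be
the largest value of $k_N$ in the relation. If $j=0$, delete $L_N$ and apply the
induction hypothesis. If $j>0$, then $\{N\}$ is not a broken circuit, so no other form
is proportional to $L_N$. Multiply by $L_N^j$ and restrict to $\ker L_N$. This gives a
nontrivial relation for the $N-1$ restricted forms, consisting of the terms with
$k_N=j$. If $\Gamma$ is a circuit of the restricted forms, then $\Gamma$ or
$\Gamma\cup\{N\}$ is an original circuit with the same least index. The surviving
supports therefore contain no broken circuit, contradicting the induction hypothesis.
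\end{proof}

Let $V$ be a finite set with a real antisymmetric array $(\rho_{uv})$. For $s\in\R^V$
put
\[
a^\theta_{uv}(s)=\tanh\bigl((s_u-s_v+\theta\rho_{uv})/2\bigr),\qquad u\ne v.
\]
Consider polynomials in variables $z_{uv}=-z_{vu}$. A monomial is a multigraph on
$V$, and its \emph{support} is the underlying simple graph. A \emph{star forest} is a
forest with no three-edge path.

\begin{lemma}[Forest identities]\label{lem:rigid}
Suppose $Q(a^{\theta_0}(s))=0$ on a nonempty open subset of $\R^V$, and one of the
following holds.
\begin{enumerate}
\item[(i)] $\theta_0\ne0$, and the support of every monomial of $Q$ is a forest.
\item[(ii)] There is a set $V_1\subseteq V$ such that, in every monomial of $Q$, each
vertex of $V_1$ has degree at most one, counted with multiplicity, and deleting $V_1$
from the support leaves a star forest.
\end{enumerate}
Then $Q(a^\theta(s))=0$ for all $\theta$ and $s$. In case (ii), $Q$ is the zero
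polynomial.
\end{lemma}
\begin{proof}
By analytic continuation, $Q(a^{\theta_0}(s))$ vanishes as a meromorphic function on
$\mathbb C^V$.

\emph{Case (i): reduction.}
Call a cycle \emph{neutral} if its length is even and $\rho$ sums to zero around it.
Call a graph neutral if all its cycles are neutral. Equivalently, it has a proper
colouring $\chi:V\to\{0,1\}$ and a potential $\varphi$ with
$\rho_{uv}=\varphi_u-\varphi_v$ on its edges. Forests are neutral. Number the pairs of
$V$. A \emph{broken cycle} is a neutral cycle with its least edge removed. A monomial
is \emph{reduced} if its support is neutral and contains no broken cycle. Such a
support is a forest.

Suppose a monomial has neutral support $D$ containing a broken cycle $\Gamma-e$. Any
colouring and potential for $D$ remain valid on $e$, so $D+e$ is neutral. Orient the
edges around $\Gamma$. By \eqref{eq:odd}, for every $\theta$,
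\[
\sum_{S\subseteq\Gamma,\ |S|\text{ odd}}\ \prod_{e'\in S}a^\theta_{e'}(s)=0 .
\]
Since $|\Gamma|$ is even, this expresses the product over $\Gamma-e$ through the
products over $\Gamma-e'$ with $e'>e$ and terms of lower degree. Substitute this
expression in the monomial. Each resulting monomial has support inside $D+e$. It has
either a smaller degree, or the same degree and a smaller sum of edge numbers. The
process therefore terminates. It yields a combination $\widetilde Q$ of reduced
monomials with $\widetilde Q(a^\theta(s))=Q(a^\theta(s))$ for all $\theta,s$. It
suffices to show that $\widetilde Q=0$.

\emph{Case (i): poles.}
Suppose not. Choose a monomial of $\widetilde Q$ of maximal degree $k_0$, with support
$F$. Choose a colouring $\chi$ and a potential $\varphi$ for the forest $F$, and set
\[
s^\circ_u=-\theta_0\varphi_u+i\pi\chi_u+b_u .
\]
Here $b$ is real and constant on each component of $(V,F)$. We choose it so that
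$s^\circ_u-s^\circ_v+\theta_0\rho_{uv}$ has nonzero real part whenever $u,v$ lie in
different components. The poles of $\tanh(z/2)$ are the odd multiples of $i\pi$, each
with residue $2$. Thus $a^{\theta_0}_{uv}$ has a pole at $s^\circ$ exactly when $u,v$
lie in one component and
\begin{equation}\label{eq:poles}
\chi_u\ne\chi_v,\qquad\theta_0(\rho_{uv}-\varphi_u+\varphi_v)=0 .
\end{equation}
These pairs form a graph $D\supseteq F$, which is neutral because $\theta_0\ne0$.

Let $w\in\R^V$ have distinct coordinates. Along $s^\circ+\varepsilon w$, the function
$a^{\theta_0}_{uv}$ equals $2/(\varepsilon(w_u-w_v))+O(1)$ for $uv\in D$, and is $O(1)$
otherwise. Write $\widetilde Q=\sum_kq_kz^k$. The coefficient of $\varepsilon^{-k_0}$
must vanish, so
\begin{equation}\label{eq:top}
\sum_{|k|=k_0,\ \operatorname{supp}k\subseteq D}q_k
\prod_{uv\in D}(w_u-w_v)^{-k_{uv}}=0 .
\end{equation}
The circuits of the forms $w_u-w_v$, $uv\in D$, are the cycles of $D$, all of which are
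neutral. Hence the supports in \eqref{eq:top} contain no broken circuit. The chosen
monomial occurs in \eqref{eq:top}, which contradicts Lemma~\ref{lem:nbc}.

\emph{Case (ii).}
If $V_1=\emptyset$, apply the pole argument directly to $Q$. In a star, every pair of
differently coloured vertices is an edge. So \eqref{eq:poles} gives $D=F$ for any
$\theta_0$. There are no circuits, and \eqref{eq:top} is again impossible unless $Q=0$.

Otherwise take $v\in V_1$ and write $Q=Q_0+\sum_{u\ne v}z_{vu}Q_u$. The polynomials
$Q_0,Q_u$ satisfy the condition in (ii) on $V\setminus\{v\}$. Fix the other scores so
that the numbers $s_u-\theta_0\rho_{vu}$ are distinct. As functions of $s_v$, the
$a^{\theta_0}_{vu}$ then have disjoint sets of poles. They are therefore linearly
independent together with the constant $1$. Thus $Q_0$ and every $Q_u$, evaluated at
$a^{\theta_0}$, vanish on an open set. Induction on $|V_1|$ gives $Q=0$.
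\end{proof}

We now convert these identities into priors. Fix a finite set of \emph{types}, each
assigned to one of the $J$ classes. A \emph{prior} $\mu=(\mu_\tau)$ gives a score
distribution for each type. For an oriented loopless multigraph $H$ with typed
vertices, define
\[
t_H(\theta,\mu)=\E\prod_{(u,v)\in E(H)}a^\theta_{uv}(S).
\]
Here the $S_u$ are independent with the laws of their types, and $\rho_{uv}$ is the
entry of $\rho$ for the classes of $u$ and $v$. Isolated vertices are ignored.

\begin{lemma}[Moment matching]\label{lem:match}
Let $\HH$ be a finite family of such multigraphs. Suppose that all its members satisfy
condition (i) of Lemma~\ref{lem:rigid}, or that all satisfy condition (ii) with $V_1$
given by one fixed set of types. Then there is a finite set $G\subset[-B/4,B/4]$ with
the following property. Among the priors with full support on $G$, a dense set occur as
$\mu^{\theta_0}$ for a smooth curve $\mu^\theta$ of such priors, defined near
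$\theta_0$, along which $t_H(\theta,\mu^\theta)$ is constant for every $H\in\HH$.
\end{lemma}
\begin{proof}
Write $t=(t_H)_{H\in\HH}$. For a nonempty finite $G\subset[-B/4,B/4]$, let $W_G$ be the
affine space of tuples of signed measures of mass one on $G$. The map
$t(\theta_0,\cdot)$ is polynomial on $W_G$. The polynomials vanishing on its image form
a prime ideal $\mathfrak a_G$, which decreases as $G$ grows. Chains of prime ideals in
a polynomial ring have bounded length, so we can choose $G$ with $\mathfrak a_G$
minimal. Every $P\in\mathfrak a_G$ then satisfies $P(t(\theta_0,\mu))=0$ for all
finitely supported priors on $[-B/4,B/4]$.

We claim that $P(t(\theta,\mu))=0$ for every $\theta$ as well. A product of the $t_H$
is the moment of a disjoint union. Hence there are a typed vertex set $V$, containing
every type, and a polynomial $Q$ such that
\[
P(t(\theta,\mu))=\E\,Q(a^\theta(S))\qquad\text{for all }\theta,\mu ,
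\]
and the monomials of $Q$ satisfy (i) or (ii). Average $Q$ over the type-preserving
permutations of $V$, which retains both properties. Given $s\in[-B/4,B/4]^V$, take
$\mu_\tau=\sum_{u\text{ of type }\tau}w_u\delta_{s_u}$. Then $\E Q(a^{\theta_0}(S))$ is
a polynomial in $w$, homogeneous in the weights of each type. It vanishes for all
positive normalized weights, and hence identically. By symmetry, its coefficient of
$\prod_uw_u$ is a positive multiple of $Q(a^{\theta_0}(s))$. So $Q(a^{\theta_0}(s))=0$
on the cube, and Lemma~\ref{lem:rigid} proves the claim.

Let $d$ be the maximal rank of the Jacobian of $t(\theta_0,\cdot)$ on $W_G$. It is
attained on a dense open set, and we take any full-support prior $\mu^{\theta_0}$ in
this set. By the Jacobian criterion for algebraic independence, any $d+1$ coordinates
of $t(\theta_0,\cdot)$ satisfy a nonzero polynomial relation. By the claim, the same
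relation holds for all $\theta$. The zero set of a nonzero polynomial has empty
interior, so the Jacobian of $t$ in the joint variable $(\theta,\mu)$ has rank at most
$d$ at every full-support prior.

Choose $d$ coordinates whose $\mu$-derivatives are independent at
$(\theta_0,\mu^{\theta_0})$. The implicit function theorem gives a smooth curve
$\mu^\theta$ along which they are constant. Near this point, the differential of every
other coordinate lies in the span of their differentials. All coordinates are therefore
constant along the curve.
\end{proof}

Smoothness and full support on a finite set imply, for $\theta$ near $\theta_0$,
\begin{equation}\label{eq:smooth}
\KL(\mu_\tau^\theta\,\|\,\mu_\tau^{\theta_0})\le C(\theta-\theta_0)^2 .
\end{equation}
Also, $\Delta_s+\theta r_\rho\in\F(\Res_\rho)$ whenever the scores lie in $G$ and
$|\theta|\,\|\rho\|_\infty\le B/2$.

The \emph{design} is the data without the labels. It determines a comparison multigraph
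on $[M]\times[K]$, with one edge for each observation with $Y\ne Y'$. Observations with
$Y=Y'$ have fair-coin labels under every model.

\begin{lemma}\label{lem:kl}
Let $\HH$ and $\mu^\theta$ be as in Lemma~\ref{lem:match}, with $\HH$ closed under
deleting edges. Let $P_\theta$ be a law of design and labels with log-odds
$\Delta_s+\theta r_\rho$. Suppose the law of the design does not depend on $\theta$ and,
given the design, the scores are independent with laws satisfying the bound
\eqref{eq:smooth}. Call a component \emph{silent} if it is a member of $\HH$ whose
scores have the laws $\mu^\theta_\tau$. If $N$ edges lie in the other components, then
\[
\KL(P_\theta\,\|\,P_{\theta_0})\le C(\theta-\theta_0)^2\,\E N .
\]
\end{lemma}
\begin{proof}
Given the design, different components have independent labels. On a silent component
$H$ with $e$ edges, the label pattern $\alpha$ has probability
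\[
2^{-e}\sum_{H'\subseteq E(H)}t_{H'}(\theta,\mu^\theta)\prod_{i\in H'}\alpha_i ,
\]
which does not depend on $\theta$. On any other component with $e$ edges, reveal the
scores, which can only increase the divergence. Its at most $2e$ scores contribute at
most $C(\theta-\theta_0)^2$ each. So does each label, because Bernoulli laws with
log-odds $u,v$ have divergence at most $(u-v)^2/8$. Sum over the components and average
over the design.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:known}}
\begin{proof}
\emph{Upper bound.} For $r\in\Res$ define
\[
h_r(Z_1,Z_2,Z_3)=m^2\,\one\{\text{chain}\}\,(\cir r)(X_1;Y_1,Y_2,Y_3,Y_3')\,
(A_1+A_1A_2A_3).
\]
A chain has probability $m^{-2}$. Given a chain, its prompt and four responses are
independent and uniform. Hence $\E h_r=\Lambda_f(r)$, and
$\E h_r^2\le16m^2\|r\|^2$ by \eqref{eq:circ}. With $\ell=\lfloor n/6\rfloor$,
Lemma~\ref{lem:var} gives $\Var U(h_r)\le v\|r\|^2$, where $v=C(1/n+m^2/n^3)$.

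Take an orthonormal basis $r_1,\dots,r_q$ of $\Res$, and let
$\xi=(\Lambda_f(r_i))_{i\le q}$. The vector $\widehat\xi=(U(h_{r_i}))_{i\le q}$ has mean
$\xi$. Since $h_r$ is linear in $r$, its covariance $\Sigma$ has operator norm at most
$v$. Form an independent copy $\widehat\xi'$ from three further blocks, and put
$T=\langle\widehat\xi,\widehat\xi'\rangle$. Then
\[
\E T=|\xi|^2,\qquad
\Var T=2\xi^\top\Sigma\xi+\operatorname{tr}\Sigma^2\le2v|\xi|^2+qv^2 .
\]
Reject when $T>4\sqrt q\,v$. If $\I(f)=0$, then $\xi=0$, and Chebyshev's inequality
bounds the error by $1/16$. If $|\xi|^2\ge64\sqrt q\,v$, the error is at most
$\Pr(T\le|\xi|^2/2)\le1/8+1/1024$. Finally, for $f=\Delta_s+r$ with $r\ne0$,
Lemma~\ref{lem:path} gives
\[
|\xi|^2\ge\frac{\Lambda_f(r)^2}{\|r\|^2}\ge\frac{\I(f)}{12\cosh^8(B/2)} .
\]

\emph{Lower bound.} Apply Lemma~\ref{lem:match} at $\theta_0=0$, with the classes as
types and $\HH$ the multigraphs with at most two edges. Their supports are star forests.
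Draw the scores $s(x,y)\sim\mu^\theta_{g(y)}$ independently.

If an edge lies in a component with more than $k$ edges, then $k$ other observations can
be added to it one at a time, each touching a vertex already reached. There are at most
$n^k$ such sequences, and each step has conditional probability at most $2(k+1)/m$.
Therefore
\begin{equation}\label{eq:large}
\E\,\#\{\text{edges in components with more than $k$ edges}\}\le C_k\,n\lambda^k .
\end{equation}
With $k=2$, Lemma~\ref{lem:kl} gives $\KL(P_\theta\|P_0)\le C\theta^2\min\{n,n^3/m^2\}$.
This is at most $1/8$ for $\theta^2=c\min\{1,1/n+m^2/n^3\}$. Every model under the prior
at $0$ has $\I(f)=0$. Every model under the prior at $\theta$ has
$\I(f)=3\theta^2\|r_\rho\|^2$. Hence $\kappa_n(\Res_\rho)\ge3\theta^2\|r_\rho\|^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unknown}}
\begin{proof}
Since $1/4\le Kp\le4$, we have $\I(\Delta_s+\theta r_\rho)\asymp\theta^2$ uniformly over
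the allowed policies.

\emph{Upper bound.} Define
\[
h(Z_1,\dots,Z_5)=m^4\,\one\{\text{chain}\}\,(\cir r_\rho)(X_1;Y_2,Y_3,Y_4,Y_5)\,
(A_2+A_2A_3A_4).
\]
A chain with prompt $x$ and interior responses $y_1,\dots,y_4$ has probability
$M^{-5}\prod_ip(y_i\mid x)^2$. Thus $\E h$ is the uniform average over
$(x,y_1,\dots,y_4)$ of
\[
(\cir r_\rho)(a_{12}+a_{12}a_{23}a_{34})\prod_{i=1}^4\bigl(Kp(y_i\mid x)\bigr)^2 .
\]
The last factor is invariant under cyclic shifts and is at least $4^{-8}$. The proof of
Lemma~\ref{lem:path} therefore shows that $\E h=0$ when $\theta=0$, and that
$|\E h|\ge c|\theta|$ in general. Also $\E h^2\le Cm^4$. With $\ell=\lfloor n/5\rfloor$,
Lemma~\ref{lem:var} gives $\Var U(h)\le v:=C(1/n+m^4/n^5)$. Reject when
$|U(h)|>4\sqrt v$. Both errors are at most $1/16$ once $c|\theta|\ge8\sqrt v$.

\emph{Lower bound: reductions.} If $n>m$, or if $K$ and hence $m$ is bounded, the claim
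follows from $\kappa_n^{\rm unk}\ge\kappa_n\ge c/n$. The case $n<m^{4/5}$ follows by
monotonicity from $n=\lceil m^{4/5}\rceil$. We may thus assume that $K$ is large and
\[
K^{-2/5}\le m^{-1/5}\le\lambda\le1 .
\]

\emph{The priors.} Use the types $(j,d)\in[J]\times[4]$, where $j$ is the class. Let
$\HH$ consist of the multigraphs with at most four edges that satisfy condition (ii) of
Lemma~\ref{lem:rigid}, with $V_1$ the vertices having $d=1$. Take $G$ from
Lemma~\ref{lem:match} at $\theta_0=0$. For distributions $\nu_{j,w}$ on $G$, indexed by
$j\in[J]$ and $w\in[4]$, put
\begin{equation}\label{eq:tilt}
\mu_{j,d}=\frac{\sum_{w=1}^4w^d\,\nu_{j,w}}{\sum_{w=1}^4w^d}.
\end{equation}
The matrix $(w^d)_{w,d\in[4]}$ is invertible. So \eqref{eq:tilt}, for $d\in[4]$, is an
affine bijection of $W_G$. It maps the full-support priors onto an open set of
full-support priors. By density we can choose the point $\mu^0$ of
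Lemma~\ref{lem:match} in this set. For small $\theta$, the curve $\mu^\theta$ is then the
image of a smooth full-support curve $\nu^\theta$.

Independently for each $v=(x,y)$, draw a weight $w_v\in[4]$ with probability proportional
to $e^{8\lambda w_v}$, and then a score from $\nu^\theta_{g(y),w_v}$. Let
$p(y\mid x)=w_{(x,y)}/\sum_{y'}w_{(x,y')}$. This is an allowed policy.

\emph{A Poisson experiment.} For each prompt $x$, draw
$N_x\sim\operatorname{Poisson}(8\lambda\sum_yw_{(x,y)})$ i.i.d.\ responses from
$p(\cdot\mid x)$. Group them into consecutive pairs, with possibly one singleton, and
label each pair. Let $d_v$ be the number of occurrences of $v$. The law of this design
does not depend on $\theta$. Its likelihood as a function of the weights is proportional
to $\prod_ve^{-8\lambda w_v}w_v^{d_v}$, and the exponential factors cancel against the
prior. Given the design, the scores are therefore independent, with laws \eqref{eq:tilt}
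for $d=d_v$. By convexity of the divergence, these laws satisfy \eqref{eq:smooth}
uniformly in $d$. So Lemma~\ref{lem:kl} applies.

Define the \emph{excess} of a component as $\sum_v(d_v-1)$ over its vertices. Suppose it
is at most three. Then every $d_v\le4$, and at most three vertices have $d_v\ge2$. If the
component has $e$ edges, then $2e\le\sum_vd_v\le3+(e+1)$, so $e\le4$. If its support is a
tree, the component is silent, since a forest on three vertices is a star forest.
Otherwise it is a single triangle, since every vertex on a cycle has $d_v\ge2$. Given the
weights and $N_x$, the expected number of triangles in prompt $x$ is at most
$CN_x^3/K^3$.

Now take an edge in a component of excess at least four. Starting from its pair, add the
groups of the component one at a time, each touching a response already seen. Each
addition raises the number of draws minus the number of distinct responses by at least
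one. This number reaches four after at most four additions. For a fixed set of at most
ten draws, that event has probability at most $CK^{-4}$. The conditional expected number
of such edges in prompt $x$ is therefore at most $C(1+N_x)^5/K^4$.

Given the weights, $N_x$ is Poisson with mean at most $32K\lambda$. Since
$K\lambda\ge K\lambda^2\ge1$, we obtain
\[
\E N\le CM(\lambda^3+K\lambda^5)\le Cm\lambda^5=Cn^5/m^4 .
\]
For $\theta^2=cm^4/n^5$, the Poisson experiments at $\theta$ and $0$ are thus within
total variation $1/4$.

\emph{Return to $n$ observations.} Draw $n$ independent uniform prompts, and let $n_x$
count the occurrences of $x$. Assign to these occurrences the first $n_x$ labelled pairs
of prompt $x$. This can be coupled to agree with the original experiment unless
$N_x<2n_x$ for some $x$. The mean of $n_x$ is $K\lambda$, and the conditional mean of
$N_x$ is at least $8K\lambda$. By Chernoff bounds, the failure probability is at most
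\[
\sum_x\bigl[\Pr(n_x>2K\lambda)+\Pr(N_x<4K\lambda)\bigr]
\le2Me^{-K\lambda/3}\le2Ke^{-K^{3/5}/3}\le\frac1{20}
\]
for large $K$. The errors of any test in the original experiment therefore sum to at
least $3/4-1/10>1/3$. Hence $\kappa_n^{\rm unk}(\Res_\rho)\ge cm^4/n^5$, which is the
claim because $n\le m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}
\begin{proof}
The upper bound is Theorem~\ref{thm:known} with $q\le MK^2$. We prove the two terms of
the lower bound separately.

\emph{The term $\sqrt M/n$.} We use the standard random-sign argument~\citep{ingster}.
Let $r_0$ be the antisymmetric function equal to $1$ on $(1,2),(2,3),(3,1)$ and zero
outside this triangle. Compare $f=0$ with $f(x,y,y')=\theta\zeta_xr_0(y,y')$, where the
$\zeta_x$ are independent uniform signs. Each alternative has
$\I(f)=\theta^2\I(r_0)$, and $\I(r_0)>0$. With an independent copy $\zeta'$, the
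$\chi^2$-divergence of the mixture from the null satisfies
\[
1+\chi^2=\E\Bigl(1+\tanh^2(\theta/2)\,\frac{\|r_0\|^2}M\sum_x\zeta_x\zeta'_x\Bigr)^n
\le\cosh^M(n\theta^2/M)\le e^{n^2\theta^4/(2M)} .
\]
Since $\KL\le\log(1+\chi^2)$, taking $\theta^2=c\min\{1,\sqrt M/n\}$ gives
$\kappa_n\ge c\min\{1,\sqrt M/n\}$. This proves the theorem if $n\ge M$ or if $M$ is
bounded.

\emph{The term $M^{5/2}/n^3$.} Assume that $n\le M$ and $M$ is large. Give responses $1$
and $3$ the scores $u$ and $-u$, and all other responses the score zero. Let $a^\circ$ be
the mean label of this BT model. For $|t|\le\sqrt{3/2}$ put
$f_t=2\operatorname{artanh}(ta^\circ)$. Fix $u>0$ so small that $|ta^\circ|\le1/2$ and
$|f_t|\le B$ for all such $t$.

For $t\in\{0,\pm1\}$, $f_t$ is a score difference. Let $z_1,z_2,z_3$ be the values of
$a^\circ$ around the triangle $(1,2,3)$. They are nonzero, and \eqref{eq:odd} gives
$z_1+z_2+z_3=-z_1z_2z_3$. For $f_t$, the left side of \eqref{eq:odd} is therefore
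$(t^3-t)z_1z_2z_3$. So $f_t$ has nonzero curl for every other $t$. Define
\[
\nu_0=\tfrac12\delta_0+\tfrac14(\delta_1+\delta_{-1}),\qquad
\nu_1=\tfrac25(\delta_{1/2}+\delta_{-1/2})
+\tfrac1{10}\bigl(\delta_{\sqrt{3/2}}+\delta_{-\sqrt{3/2}}\bigr).
\]
Both are symmetric, with second and fourth moments equal to $1/2$. Their first five
moments thus agree.

Give prompt $x$ the log-odds $f_{t_x}$. The $t_x$ are i.i.d., with law $\nu_0$ under the
null and $(1-\beta)\nu_0+\beta\nu_1$ under the alternative. Condition on the design, and
consider a prompt with $j$ observations. The probability of each label pattern is a
polynomial in $t_x$ of degree at most $j$, and is at least $4^{-j}$. The two label laws
therefore coincide for $j\le5$. For $j\ge6$ their $\chi^2$-divergence is at most
$\beta^24^j$. A prompt has $j$ observations with probability at most $(n/M)^j/j!$, so the
total KL divergence is at most
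\[
M\beta^2\sum_{j\ge6}\frac{(4n/M)^j}{j!}\le e^4\beta^2\,\frac{n^6}{M^5}.
\]
This is at most $1/8$ for $\beta=c\min\{1,M^{5/2}/n^3\}$. Since $M\beta\ge c\sqrt M$ is
large, with probability at least $9/10$ at least $M\beta/2$ prompts are drawn from
$\nu_1$. On that event $\I(f)\ge c\beta$. The worst-case errors of any test against
$\I(f)\ge c\beta$ therefore sum to at least $3/4-1/10>1/3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:est}}
\begin{proof}
\emph{Upper bound.} Since $\I(r_\rho)>0$, there are classes $j_1,j_2,j_3$ with
$\omega=\rho_{j_1j_2}+\rho_{j_2j_3}+\rho_{j_3j_1}\ne0$. Define
\[
h_\pm(Z_1,Z_2,Z_3)=Km^2\,\one\{\text{chain},\ Y_3'=Y_1,\ g(Y_i)=j_i
\text{ and }A_i=\pm1\text{ for }i=1,2,3\}.
\]
Then $\pi_\pm=\E h_\pm$ is the uniform average over $(x,y_1,y_2,y_3)$ of
\[
\one\{g(y_i)=j_i\text{ for all }i\}\,\sigma(\pm f_{12})\sigma(\pm f_{23})\sigma(\pm f_{31}).
\]
Hence $\pi_\pm\in[J^{-3}\sigma(-B)^3,1]$. The identity $\sigma(t)/\sigma(-t)=e^t$ gives
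$\pi_+/\pi_-=e^{\theta\omega}$, so
\[
\I(f)=3\|r_\rho\|^2\,\omega^{-2}\log^2(\pi_+/\pi_-).
\]
This is a Lipschitz function of $(\pi_+,\pi_-)$ on the stated range. With
$\ell=\lfloor n/3\rfloor$, clip $U(h_\pm)$ to that range and substitute. Since
$\E h_\pm^2\le Km^2$ and $n\le m$, Lemma~\ref{lem:var} bounds the mean squared error by
$CKm^2/n^3$.

\emph{Lower bound.} Put $k=2+\lceil1/\gamma\rceil$ and $\theta_0=B/(4\|\rho\|_\infty)$.
Apply case (i) of Lemma~\ref{lem:match}, with the classes as types and $\HH$ the
multigraphs with at most $k$ edges and forest support. Draw the scores independently from
the resulting priors.

A component that is not silent has more than $k$ edges, or has at most $k$ edges and
contains a cycle of length $j\in[3,k]$. The expected number of cycles of length $j$ is at
most
\[
MK^j\,n^j\Bigl(\frac2{MK^2}\Bigr)^j=M(2\lambda)^j .
\]
Because $\lambda\le K^{-\gamma}$, we have
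$n\lambda^k=M\lambda^3\cdot K\lambda^{k-2}\le M\lambda^3$. Together with
\eqref{eq:large}, this gives
\[
\E N\le CM\lambda^3=\frac{Cn^3}{Km^2}.
\]
Choose $\theta_1>\theta_0$ with $(\theta_1-\theta_0)^2=c\min\{1,Km^2/n^3\}$. By
Lemma~\ref{lem:kl}, $\KL(P_{\theta_1}\|P_{\theta_0})\le1/8$. The triangle-curl is constant
under each of the two priors, and the two values differ by
\[
\delta=3\|r_\rho\|^2(\theta_1^2-\theta_0^2)\ge6\|r_\rho\|^2\theta_0(\theta_1-\theta_0).
\]
Rounding an estimator to the nearer value gives a test between the priors. Under one of
them, the estimator therefore errs by at least $\delta/2$ with probability at least
$3/8$. Its worst-case mean squared error is at least
$3\delta^2/32\ge c\min\{1,Km^2/n^3\}$.
\end{proof}

\end{document}
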